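# Repeated transfer learning and the $n^{-2/3}$ barrier for the adaptive transfer LASSO quantile estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive transfer LASSO quantile estimator of Ciuperca (2026) updates a source estimator with $n$ target observations from the same model. Its output can therefore be the source of another transfer. We ask what precision can be reached with an unlimited number of target samples. For nonnegative covariates and a quantile index other than $1/2$, the answer is $n^{-2/3}$. In the worst case over the signs of the coefficients, no pre-set tuning schedule makes the target data worth more than order $n^{4/3}$ observations. For general bounded designs we obtain the long-run bias and a non-Gaussian limit law, which show that this rate is attained. We then give an algorithm with an asymmetric transfer penalty that reaches the rate $1/n$, and we prove that this rate is optimal for such penalties.

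## 1 Introduction

Transfer through a penalty is attractive because only a vector of coefficients passes from one database to the next. Ciuperca (2026) develops this idea for quantile regression. A quantile estimator is computed on $m$ source observations. It is then updated on $n$ target observations with two weighted $L_1$ penalties, one pulling towards zero and the other towards the source estimator. In the regime recommended there, the estimators of the nonzero coefficients keep the limit law of the source estimator, so one target sample adds no precision at first order. However, both databases follow the same model, and the operation can be repeated. *How much can be learned from an unlimited number of target samples of size $n$?*

We show that the precision saturates. When the source is not already more accurate, the best attainable errors at quantile index $\tau$ have the following orders.

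| Transfer penalty | Setting | Error |
|---|---|---|
| weighted $L_1$ | $\tau\ne1/2$, nonnegative covariates | $n^{-2/3}$ |
| weighted $L_1$ | $\tau=1/2$ | $n^{-1}$ |
| asymmetric weighted $L_1$ | any $\tau$ | $n^{-1}$ |

The exponent $2/3$ has a simple origin. A transfer weight $\eta$ holds a coefficient in place until the quantile score of a new sample leaves $[-\eta,\eta]$. For $\eta\gg\sqrt n$, the estimator is driven by the tails of the score and fluctuates on the scale $1/\eta$. Away from the median the score is skewed, whatever the error law. The estimator settles where the two tails balance, at a distance of order $\eta^2/n^2$ from the truth. These two errors match when $\eta$ has order $n^{2/3}$.

Penalizing the $L_1$ distance to a source estimator is due to Takada and Fujisawa (2020) and Bastani (2021). The first of these papers is the closest to our question. It characterizes when a least squares estimate stays unchanged and iterates the transfer in simulations, but its error bounds concern a single transfer. The asymptotic results of Takada and Fujisawa (2023) and Ciuperca (2026) also concern a single transfer. In a continual classification model, Karpel et al. (2026) find that $L_1$ regularization gives only polylogarithmic decay in the number of tasks. Here the error stops decreasing altogether.

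Other methods for successive samples use different updates. Luo and Song (2020) and Guo, Li and Xue (2026) retain summaries of past losses, while Shen, Xia and Zhou (2024) use subgradient steps for quantile regression. Volgushev, Chao and Cheng (2019) show how bias limits the averaging of quantile estimators. The bias found here has a different cause and is created by the transfer penalty.

Section 2 defines the repeated estimator and Section 3 states its properties. Section 4 gives the corrected algorithm. Section 5 contains exact calculations for the location model. All theorems are proved in Section 6.

## 2 Model and estimation method

We write $\|\cdot\|$ for the Euclidean norm and $\lambda_{\min}$ for the smallest eigenvalue. The dimension $p$, the true parameter $\beta^*$ and the index $\tau\in(0,1)$ are fixed. We put $\nu=\tau(1-\tau)$ and $\rho_\tau(r)=r(\tau-\mathbb 1_{r<0})$. The letter $C$ denotes a positive constant that may change from line to line and does not depend on $n$, $m$ or $t$.

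The target samples are

$$Y_{t,i}=X_i^\top\beta^*+\varepsilon_{t,i},\qquad i=1,\dots,n,\quad t=1,2,\dots,\tag{1}$$

with a deterministic design $X_i=(X_{1i},\dots,X_{pi})^\top$. Let $\widetilde\beta_m$ be the quantile estimator on an independent source sample of size $m$ from the same linear model. Starting from $\widehat\beta_0=\widetilde\beta_m$, define

$$\widehat\beta_t\in\arg\min_\beta\Big(\sum_{i=1}^n\rho_\tau(Y_{t,i}-X_i^\top\beta)+\sum_{j=1}^pa_{t,j}|\beta_j|+\sum_{j=1}^pc_{t,j}|\beta_j-\widehat\beta_{t-1,j}|\Big).\tag{2}$$

Ties are broken by a fixed measurable rule. The weights of Ciuperca (2026) are

$$a_{t,j}=\lambda_t|\widetilde\beta_{m,j}|^{-\gamma_1},\qquad c_{t,j}=\eta_t|\widetilde\beta_{m,j}|^{\gamma_2},\qquad\gamma_1,\gamma_2\ge0,\tag{3}$$

and her estimator is $\widehat\beta_1$.

More generally, a *schedule* is any family of nonnegative weights that does not depend on the target errors. It may depend on $t$, $n$, the design, the source data, and even on $\beta^*$ and the error law. We also consider *asymmetric schedules*, for which the last sum in (2) becomes

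$$\sum_{j=1}^p\Big(c^+_{t,j}(\beta_j-\widehat\beta_{t-1,j})_++c^-_{t,j}(\widehat\beta_{t-1,j}-\beta_j)_+\Big).\tag{4}$$

Let $\mathcal S^*=\{j:\beta_j^*\ne0\}$, assumed nonempty. We make three assumptions.

**(A1)** The errors are i.i.d., with distribution function $F$ satisfying $F(0)=\tau$. They have a density $f$ that is positive and Lipschitz near zero.

**(A2)** The design satisfies $\|X_i\|\le L$ for a constant $L$. The matrix $\Upsilon_n=n^{-1}\sum_iX_iX_i^\top$ has unit diagonal and converges to a positive definite matrix $\Upsilon$. The source design satisfies the same conditions.

**(A3)** For $j\notin\mathcal S^*$ and all $t$, we have $a_{t,j}>\max(c^+_{t,j},c^-_{t,j})+\sum_i|X_{ji}|$.

Assumption (A3) grants the method perfect variable selection, and is void if no coefficient is zero. For the weights (3), it holds with probability tending to one if, for example, $\lambda_t=1$, $\gamma_1>2$, $m\ge n$ and $\eta_t\le Cn$.

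Under (A3), setting a coordinate $j\notin\mathcal S^*$ to zero strictly lowers the objective. These coordinates therefore vanish for $t\ge1$, and the others follow (2) in the submodel. From now on, all vectors and matrices are restricted to $\mathcal S^*$, and $p=|\mathcal S^*|$.

## 3 Asymptotic properties of $\widehat\beta_t$

The first theorem holds for every horizon and every schedule.

**Theorem 3.1.** *Assume (A1)–(A3), $\tau>1/2$ and $X_{ji}\ge0$ for all $i,j$. Suppose that, for each $j$, either $\beta_j^*<0$ or $a_{t,j}=0$ for all $t$. There is a constant $C$ such that, for all large $n$, all $0<r\le n^{-1/2}$, all schedules and all $t$, the estimator (2) satisfies*

$$\mathbb P\Big[\max_j(\widehat\beta_{t,j}-\beta^*_j)>r\Big]\ \ge\ C^{-1}e^{-Cnr^{3/2}}\ \mathbb P\Big[\max_j(\widetilde\beta_{m,j}-\beta_j^*)>r\Big].$$

The case $\tau<1/2$ follows on replacing $Y$ by $-Y$. The source estimator is asymptotically normal at rate $\sqrt m$ (Koenker 2005, Theorem 4.1). Taking $r=\min(m^{-1/2},n^{-2/3})$ therefore gives, for large $m$ and $n$,

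$$\inf_{\text{schedules}}\ \inf_{t\ge0}\ \mathbb E\|\widehat\beta_t-\beta^*\|^2\ \ge\ \frac{1}{C(m+n^{4/3})}.\tag{5}$$

Without the LASSO term, this holds for every $\beta^*$. With it, the bound holds on a whole orthant of parameters.

To describe what is attainable, let $\mathcal E$ be the set of the $2p$ signed coordinate vectors. Consider the following Markov process on $\mathbb R^p$. From the state $u$, it jumps in direction $e\in\mathcal E$ at rate $\exp(-e^\top\Upsilon u)$, by a standard exponential distance. We prove in Section 6 that this process has a unique invariant law. Let $U$ have that law, and put

$$\kappa_n=\Big(n^{-1}\sum_{i=1}^nX_{ji}^3\Big)_{1\le j\le p}.$$

**Theorem 3.2.** *Assume (A1)–(A3), with any $\tau$ and covariates of any sign. Take weights that do not depend on $t$, with $a_j\le C$ and $c_j=\eta_n$, where $n^{1/2}\ll\eta_n\ll n^{3/4}$. For any starting values and any $t_n\ge\exp(\eta_n^2/(\nu n))$,*

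$$\frac{f(0)\eta_n}{\nu}\Big(\widehat\beta_{t_n}-\beta^*-\frac{2\tau-1}{6\nu f(0)}\,\frac{\eta_n^2}{n^2}\,\Upsilon_n^{-1}\kappa_n\Big)\ \xrightarrow[n\to\infty]{\mathcal L}\ U.\tag{6}$$

*The law of $U$ is symmetric. If $\Upsilon$ is the identity, its components are independent and logistic, with distribution function $(1+e^{-2x})^{-1}$.*

These weights belong to the family (3), with $\gamma_2=0$. If $\eta_n=An^{2/3}$ and $\kappa_n\to\kappa$, then

$$n^{2/3}(\widehat\beta_{t_n}-\beta^*)\ \xrightarrow{\mathcal L}\ \frac1{f(0)}\Big(\frac{(2\tau-1)A^2}{6\nu}\,\Upsilon^{-1}\kappa+\frac\nu A\,U\Big).\tag{7}$$

A very large transfer weight leaves the source estimator unchanged. Hence $\min(m^{-1/2},n^{-2/3})$ is the exact optimal rate in probability in the setting of Theorem 3.1.

The bias in (6) is present in every model whose selected variables include an intercept, unless $\tau=1/2$. Note also that $m$ does not appear in (6). With this tuning, a very accurate source is eventually forgotten.

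The next theorem gives a second barrier, which applies to all designs, all $\tau$ and asymmetric penalties. Call a schedule *regular* if, for all $t$ and $j$, neither of the numbers $a_{t,j}\operatorname{sgn}(\beta_j^*)\pm c_{t,j}^\pm$ belongs to

$$\Big\{\sum_iX_{ji}(\tau-b_i):\ b\in\{0,1\}^n\Big\}.$$

This excludes finitely many values of each transfer weight, at which the objective can be flat along a coordinate.

**Theorem 3.3.** *Under (A1)–(A3), there are constants $C,r_0>0$ such that, for every regular asymmetric schedule, all $0<r\le r_0$ and all $t$,*

$$\mathbb P\big[\|\widehat\beta_t-\beta^*\|>r\big]\ \ge\ e^{-Cnr}\ \mathbb P\big[\|\widetilde\beta_m-\beta^*\|>r\big].$$

The lower bounds do not cover transfer weights chosen from the target data, for example by cross-validation or by recomputing (3) at each stage with $\gamma_2>0$. We also do not determine the limit law for arbitrary unequal weights.

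## 4 Algorithm

The first barrier can be removed by balancing the two tails of the score. At $\beta^*$, the $j$th component of the score has cumulant generating function

$$\Lambda_j(s)=\sum_{i=1}^n\log\big((1-\tau)e^{s\tau X_{ji}}+\tau e^{-s(1-\tau)X_{ji}}\big),$$

which does not involve $F$. The use of this pivotal property to set a penalty follows Belloni and Chernozhukov (2011). Here it is applied to each tail separately.

> **Algorithm.**
>
> **Input:** the source estimator, the target samples, and a level $\ell>0$.
>
> **Output:** the estimators $\widehat\beta_t$.
>
> 1. For each $j$, compute $c_j^\pm=\inf_{s>0}\big(\Lambda_j(\pm s)+\ell\big)/s$.
> 2. Set $\widehat\beta_0=\widetilde\beta_m$.
> 3. For $t=1,2,\dots$, solve the linear program (2) with transfer penalty (4) and weights $c_j^\pm$.

**Theorem 4.1.** *Assume (A1)–(A3), with LASSO weights $a_j\le C$ that do not depend on $t$. Run the algorithm from any starting values, and let $t_n\ge e^{2\ell}$.*

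*(i) If $\ell\to\infty$ and $\ell=o(n)$, then $f(0)\sqrt{2n\ell/\nu}\,(\widehat\beta_{t_n}-\beta^*)\xrightarrow{\mathcal L}U$.*

*(ii) If $\ell=\ell_0n$ with a sufficiently small constant $\ell_0>0$, then $\widehat\beta_{t_n}-\beta^*=O_{\mathbb P}(1/n)$.*

By Theorem 3.3, no regular schedule improves on the rate in (ii). The proof of (ii) allows an $o(1)$ perturbation of the weights, so they can be taken regular.

When $\tau=1/2$, each $\Lambda_j$ is even and the algorithm uses an ordinary weighted $L_1$ penalty. The same is true when the values of each covariate are symmetric about zero. Thus the assumptions on $\tau$ and on the design in Theorem 3.1 cannot simply be dropped.

The horizons in Theorems 3.2 and 4.1 are very long, since these results describe the ultimate precision of the method. The next section shows that the bias can nevertheless appear quickly.

## 5 Numerical study

For the location model, $p=1$ and $X_i=1$, with no LASSO term, the law of the estimator can be computed exactly. Take a constant weight $\eta$ with $n\tau\pm\eta\notin\mathbb Z$, and let $N=\sum_i\mathbb 1_{\varepsilon_{t,i}\le x}$.

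The sign of the right derivative of (2) shows that $\widehat\beta_t-\beta^*\le x$ exactly when either $N>n\tau+\eta$, or $|N-n\tau|<\eta$ and $\widehat\beta_{t-1}-\beta^*\le x$. Put

$$P^+=\mathbb P[N<n\tau-\eta],\qquad P^-=\mathbb P[N>n\tau+\eta].$$

The distribution function $G_t$ of the error then satisfies

$$G_t(x)=P^-+(1-P^+-P^-)\,G_{t-1}(x).$$

If $P^++P^->0$, it converges to $P^-/(P^++P^-)$, with relaxation time $1/(P^++P^-)$. At $x=0$ and $\tau=0.9$, binomial probabilities give the following values for every error law.

| $n$ | $\eta$ | $P^+$ | $P^-$ | $\lim_t\mathbb P[\widehat\beta_t>\beta^*]$ | Relaxation time |
|---|---|---|---|---|---|
| 50 | 4.5 | 0.0245 | 0.00515 | 0.83 | 34 |
| 100 | 9.5 | 0.00198 | 0.0000266 | 0.99 | about 500 |

In this model $\operatorname{Var}U=\pi^2/12$. For $\tau\neq1/2$, the second moment of the limit (7) is smallest when

$$A^6=\frac{3\pi^2\nu^4}{2(2\tau-1)^2},$$

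and it then equals $\pi^2\nu^2/(8A^2f(0)^2)$.

The location model also explains why Theorem 3.1 is one-sided. Let $\tau>1/2$, $n\tau-1<\eta<n\tau$ and $n$ be large. Then

$$\widehat\beta_t=\max\Big(\widetilde\beta_m,\ \max_{s\le t}\min_iY_{s,i}\Big).$$

At $t=\lceil(1-\tau)^{-n}\rceil$, the second term is at most $\beta^*+x/n$ with probability tending to $\exp(-e^{-f(0)x/(1-\tau)})$. An underestimate can therefore be corrected to within $O_{\mathbb P}(1/n)$, while an overestimate meets the barrier $n^{-2/3}$.

## 6 Proofs of Theorems

We condition on the source data throughout, so the weights and the starting value are deterministic. Put $y_t=\widehat\beta_t-\beta^*$. For one target sample, dropping the index $t$, let

$$S(y)=\sum_iX_i\big(\tau-\mathbb 1_{\varepsilon_i<X_i^\top y}\big).$$

For every vector $w$, the function $s\mapsto w^\top S(y+sw)$ is nonincreasing.

A *score at $y$* is any vector obtained from this sum by replacing the indicators of the zero residuals with numbers in $[0,1]$. The point $y_t$ is optimal if and only if there are a score $z$ at $y_t$ and subgradients $s_j$ of $|\cdot|$ at $\widehat\beta_{t,j}$ such that, for all $j$,

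$$z_j-a_js_j\in[-c_j^-,c_j^+],\qquad z_j-a_js_j=\pm c_j^\pm\ \text{ if }\ \pm(y_{t,j}-y_{t-1,j})>0.\tag{8}$$

We need two lemmas. The first is a form of the classical estimate of Cramér (1938) and Feller (1943). Write $\Psi(x)=e^{x^2/2}(1-\Phi(x))$, where $\Phi$ is the standard normal distribution function.

**Lemma 6.1.** *Let $W=\sum_iw_i(\tau-B_i)$, where the $B_i$ are independent Bernoulli variables with parameters bounded away from $0$ and $1$. Suppose that $|w_i|\le C$ and $\sum_iw_i^2\ge n/C$. Let $\mu,\sigma^2,\mu_3$ be the first three cumulants of $W$, let $\Lambda$ be its cumulant generating function, and let $I$ be the Legendre transform of $\Lambda$. There is $s_0>0$ such that, for large $n$ and $0\le s\le s_0n$,*

$$I(\mu+s)=\frac{s^2}{2\sigma^2}-\frac{\mu_3s^3}{6\sigma^6}+O\Big(\frac{s^4}{n^3}\Big),\qquad I'(\mu+s)=\frac s{\sigma^2}\Big(1+O\Big(\frac sn\Big)\Big),\tag{9}$$

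$$\mathbb P[W>\mu+s]=\Psi(s/\sigma)\exp\big(-I(\mu+s)+O(s/n+n^{-1/2})\big).\tag{10}$$

*Relation (10) also holds with $\ge$ in place of $>$. Moreover, if $c=\Lambda'(\theta)$ with $\theta$ in a fixed interval $[0,\Theta]$, then $\mathbb P[W>c]\ge e^{-I(c)-C\sqrt n}$.*

*Proof.* On bounded intervals, $\Lambda''$ has exact order $n$ and the next two derivatives are $O(n)$. Inverting $\Lambda'$ gives (9).

Under the law tilted by $e^{\theta W}$, the summands remain independent and $W$ has mean $c=\Lambda'(\theta)$. We have

$$\mathbb P[W>c]=e^{-I(c)}\,\mathbb E_\theta\big[e^{-\theta(W-c)}\mathbb 1_{W>c}\big].$$

The integrand has total variation at most 2. By the Berry–Esseen theorem, the expectation is $\Psi(\theta\sqrt{\Lambda''(\theta)})+O(n^{-1/2})$, for either a strict or a weak inequality. Since $\Psi(x)$ has exact order $1/(1+x)$ and $x\Psi'(x)/\Psi(x)$ is bounded on $[0,\infty)$, this gives (10) for small $s_0$.

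For the last assertion, restrict the expectation to $c<W\le c+\sqrt n$. This event has tilted probability bounded below. ∎

**Lemma 6.2.** *Let $\mathcal N\subset\mathbb R^p$ and $y_0\notin\mathcal N$. Suppose that the $t$th sample determines disjoint events $E_t,D_t$ such that:*

- *$y_t\notin\mathcal N$ on $E_t$;*
- *a move from outside $\mathcal N$ into $\mathcal N$ at time $t$ can occur only on $D_t$;*
- *$\mathbb P[D_t]\le R\,\mathbb P[E_t]$.*

*Then $\mathbb P[y_t\notin\mathcal N]\ge1/(1+R)$ for all $t$.*

*Proof.* By independence of the samples, $\pi_t=\mathbb P[y_t\notin\mathcal N]$ satisfies

$$\pi_t\ge\mathbb P[E_t]+(1-\mathbb P[E_t]-\mathbb P[D_t])\,\pi_{t-1}.$$

The conclusion follows by induction. ∎

### Proof of Theorem 3.1

Let $\mathcal N=\{y:y_j\le r\text{ for all }j\}$ and $W_j=S_j(r,\dots,r)$. Almost surely, no residual vanishes at $(r,\dots,r)$. Since the covariates are nonnegative, every score $z$ at a point of $\mathcal N$ satisfies $z_j\ge W_j$. For large $n$, the sign assumption also gives $a_js_j\le0$ on $\mathcal N$.

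Consequently, if $y_t\in\mathcal N$, then (8) implies $W_j\le c_{t,j}$ for all $j$. If in addition $y_{t-1}\notin\mathcal N$, some coordinate $k$ has decreased, and then $W_k\le-c_{t,k}$. We may thus apply Lemma 6.2 with

$$E_t=\bigcup_j\{W_j>c_{t,j}\},\qquad D_t=\bigcup_j\{W_j\le-c_{t,j}\}\setminus E_t.$$

By a union bound over $j$, it suffices to prove that

$$\mathbb P[W_j\le-c]\le Ce^{Cnr^{3/2}}\,\mathbb P[W_j>c]\qquad\text{for all }c\ge0.\tag{11}$$

Use the notation of Lemma 6.1 for $W=W_j$. Here $w_i=X_{ji}\ge0$, and the Bernoulli parameters lie in $[\tau,\tau+Cr]$. Hence $-C\sqrt n\le\mu\le0$. By (A2), $\sum_iw_i\ge n/L$ and $\sum_iw_i^3\ge n$.

We may assume $c\le(1-\tau)\sum_iw_i$, because otherwise the left side of (11) is zero. Since $we^{-\theta w}\le1/\theta$,

$$\Lambda'(\theta)\ge\tau\sum_iw_i-Cn/\theta.$$

As $\tau>1/2$, the equation $\Lambda'(\theta)=c$ has a solution in a fixed interval $[0,\Theta]$.

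Let $\phi(x)=(1-\tau)e^{\tau x}+\tau e^{-(1-\tau)x}$. For $x\ge0$,

$$\phi(x)-\phi(-x)=2\nu\sum_{k\text{ odd}}\big(\tau^{k-1}-(1-\tau)^{k-1}\big)\frac{x^k}{k!}\ \ge\ \frac{\nu(2\tau-1)}3x^3.$$

Also $\Lambda(\pm\theta)=\sum_i\log\phi(\pm\theta w_i)+O(nr\theta)$. Therefore, for some constant $b>0$,

$$I(-c)-I(c)\ \ge\ \Lambda(\theta)-\Lambda(-\theta)\ \ge\ 2bn\theta^3-Cnr\theta\ \ge\ bn\theta^3-Cnr^{3/2}.\tag{12}$$

There are three cases.

*(a) $c\le|\mu|$.* Then $\mathbb P[W>c]\ge1/C$ by (9) and (10), and (11) follows.

*(b) $|\mu|<c\le s_0n/2$.* Apply (10) to $W$ and to $-W$. The arguments of $\Psi$ differ by $2|\mu|/\sigma\le C$, so the two prefactors are comparable. Then (12) gives (11).

*(c) $c>s_0n/2$.* Now $\theta\ge1/C$. Chernoff's inequality gives $\mathbb P[W\le-c]\le e^{-I(-c)}$, and Lemma 6.1 gives $\mathbb P[W>c]\ge e^{-I(c)-C\sqrt n}$. The term $bn\theta^3$ in (12) absorbs $C\sqrt n$, so (11) holds again.

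Integrating over the source data on the event $y_0\notin\mathcal N$ completes the proof. ∎

### Proof of Theorem 3.3

Take $r_0<\min_j|\beta_j^*|$ small, and let $\mathcal N=\{y:\|y\|\le r\}$. Define the box

$$\mathcal K=\prod_j\big[a_{t,j}\operatorname{sgn}(\beta_j^*)-c_{t,j}^-,\ a_{t,j}\operatorname{sgn}(\beta_j^*)+c_{t,j}^+\big].$$

By (8), if $y_t\in\mathcal N$, some score $z$ at $y_t$ lies in $\mathcal K$. If also $y_t\ne y_{t-1}$, this score lies on the boundary of $\mathcal K$.

For $b\in\{0,1\}^n$, put $z(b)=\sum_iX_i(\tau-b_i)$, and let $\mathcal O=\{b:z(b)\notin\mathcal K\}$. By regularity, $z(b)$ is interior to $\mathcal K$ whenever $b\notin\mathcal O$.

Let $J=\{i:|\varepsilon_{t,i}|\le Lr\}$. Call $b$ *compatible* if $b_i=\mathbb 1_{\varepsilon_{t,i}<0}$ for all $i\notin J$. Every score at a point of $\mathcal N$ is a convex combination of vectors $z(b)$ with $b$ compatible. The first two conditions of Lemma 6.2 therefore hold with

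$$E_t=\{J=\emptyset,\ \text{some }b\in\mathcal O\text{ is compatible}\},\qquad D_t=\{J\ne\emptyset,\ \text{some }b\in\mathcal O\text{ is compatible}\}.$$

Put $q_1=F(-Lr)$, $q_0=1-F(Lr)$ and $q=1-q_0-q_1$. Then $q\le Cr\min(q_0,q_1)$, and

$$\mathbb P[E_t]=\sum_{b\in\mathcal O}\prod_iq_{b_i},\qquad \mathbb P[D_t]\le\sum_{b\in\mathcal O}\Big(\prod_i(q_{b_i}+q)-\prod_iq_{b_i}\Big)\le(e^{Cnr}-1)\,\mathbb P[E_t].$$

Apply Lemma 6.2 and integrate over the source data. ∎

### A proposition on balanced weights

Theorems 3.2 and 4.1 follow from one statement. For $e\in\mathcal E$, let $c_e$ be the transfer weight charged for a move in direction $e$. Let $I_{e,y}$ be the function $I$ of Lemma 6.1 for $W=e^\top S(y)$.

**Proposition 6.3.** *Assume (A1)–(A3), with weights that do not depend on $t$ and $a_j\le C$. Let $\ell\to\infty$ and $\theta=\sqrt{2\ell/(\nu n)}$. Suppose that there is a point $y^*$, with $\|y^*\|\le C\theta^2$, such that*

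$$c_e\ge\mathbb E[e^\top S(y^*)],\qquad I_{e,y^*}(c_e)=\ell+o(1)\qquad\text{for all }e\in\mathcal E.\tag{13}$$

*Put $u_t=n\theta f(0)(y_t-y^*)$, and let $t_n\ge e^{2\ell}$. There is $\theta_0>0$ such that, for any starting values, $(u_{t_n})$ is tight if $\theta\le\theta_0$. If $\theta\to0$, then $u_{t_n}\xrightarrow{\mathcal L}U$.*

*Proof.* Set

$$\xi=\lambda_{\min}(\Upsilon)/\sqrt p\le1,\qquad M=6/\xi,\qquad\alpha=e^{-\ell}\Psi(\sqrt{2\ell}).$$

For every $u$, some $e\in\mathcal E$ satisfies $e^\top\Upsilon u\le-\xi\|u\|$. Define

$$Q(u)=\tfrac12u^\top\Upsilon u,\qquad \overline Q=1+\max_{\|u\|\le M\ell}Q(u)=O(\ell^2),\qquad V=\min(Q,\overline Q).$$

Write $u'$ for the state following $u$. The main task is to prove

$$\mathbb E[V(u')]-V(u)\le\alpha\,(C-V(u))\qquad\text{for all }u\in\mathbb R^p.\tag{14}$$

We will choose small constants $\delta$, $\zeta$ and $\theta_0$, in that order, and then take $n$ large. The symbol $\chi$ denotes a deterministic quantity of the form $\theta+o(1)$. The implied constants in Step 1 do not depend on these choices.

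*Step 1: estimates for the rescaled score.* Put

$$Z(u)=\theta\,S\Big(y^*+\frac{u}{n\theta f(0)}\Big),\qquad k_e=\theta c_e.$$

Almost surely, at most $p$ residuals vanish at any point. With $K=\theta(pL+\max_ja_j)$, condition (8) therefore gives

$$e^\top Z(u')\le k_e+K\ \text{ for all }e,\qquad e^\top Z(u')\ge k_e-K\ \text{ if }e^\top(u'-u)>0.\tag{15}$$

The region $\|u\|\le3M\ell$ corresponds to $\|y\|=O(\theta)$. There, (A1) and (A2) give

$$\mathbb E[Z(u)]=-\Upsilon u+O(\chi\ell),\qquad \operatorname{Var}Z(u)=2\ell(\Upsilon+O(\chi)).$$

By (9) and (13), $k_e=2\ell+O(\chi\ell)$.

We first need a rough estimate that is uniform over balls. Let $w$ be an element of $\mathcal E$ or the sum of two orthogonal elements. Consider a ball of radius $h\ell$, with $h\le1$, whose centre satisfies $\|u\|\le2M\ell$. Replace each $X_i^\top y$ in the score by its largest or smallest value over this ball, according to the sign of $w^\top X_i$. This gives variables with $W^-\le w^\top Z\le W^+$ throughout the ball. Each is $\theta$ times a sum covered by Lemma 6.1. For $0\le x\le5$,

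$$\mathbb E[W^\pm]=-w^\top\Upsilon u+O((h+\chi)\ell),\qquad \mathbb P\big[W^\pm>\mathbb E[W^\pm]+x\ell\big]=\exp\Big(-\frac{x^2\ell}{4w^\top\Upsilon w}+O(\chi\ell)\Big).\tag{16}$$

We also need a sharp pointwise estimate. For $\|u\|\le\delta\ell$ and $|k|\le K$,

$$\mathbb P[e^\top Z(u)>k_e+k]=\alpha\exp\Big(-e^\top\Upsilon u+O\big((\chi+\|u\|/\ell)(1+\|u\|)\big)\Big),\tag{17}$$

and likewise with $\ge$.

To prove (17), let $\theta'$ attain the supremum defining $I_{e,y}(c_e+k/\theta)$. By (9), $\theta'=\theta(1+O(\chi+\|u\|/\ell))$. Writing $w_i=e^\top X_i$ and differentiating the Legendre transform,

$$\nabla_yI_{e,y}=\sum_i\frac{(1-e^{-\theta'w_i})f(X_i^\top y)}{1+F(X_i^\top y)(e^{-\theta'w_i}-1)}X_i=n\theta'\big(f(0)\Upsilon_ne+O(\theta)\big).$$

The gradient with respect to $u$ is thus $\Upsilon e+O(\chi+\|u\|/\ell)$. Integrate it from $0$ to $u$ and use (13). The shift $k/\theta=O(1)$ changes $I_{e,y}$ by $O(\theta)$. Finally, the argument of $\Psi$ in (10) is $\sqrt{2\ell}\,(1+O(\chi+\|u\|/\ell))$. This proves (17).

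*Step 2: drift near the origin.* Call $e$ *critical at $v$* if $e^\top Z(v)\ge k_e-K$. If $p\ge2$, let $\varrho=\max_{j\ne k}|\Upsilon_{jk}|<1$. By (16), the probability that two orthogonal directions are critical at a common point of $\{\|v\|\le\delta\ell\}$ is at most

$$\exp\Big(-\frac{2\ell}{1+\varrho}+O((\delta+\chi)\ell)\Big).$$

Choose $\delta$ so small that, for small $\theta_0$, this is at most $\alpha e^{-\delta\ell}$ and the error in the exponent of (17) is at most $\xi(1+\|u\|)/(8p)$.

Put $\delta'=\delta/(20p)$ and $H=\delta\ell/2$, and fix $\|u\|\le\delta'\ell$. By (17), a direction $e$ is critical at $u+He$ with probability at most $\alpha e^{-\delta\ell/4}$. Discard these events and the previous one. Their total probability is $O(\alpha e^{-\delta\ell/4})$.

We claim that, on the remaining event, $u'=u+he$ for some $e\in\mathcal E$ and $0\le h<H$. If no direction is critical at $u$, then (8) holds strictly at $u$, so $u'=u$.

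Otherwise, minimize the objective along the line through $u$ in a critical direction. If a line minimizer is $u+he$ with $h>0$, then $e$ is critical there, and monotonicity gives $h<H$. Whether or not the minimizer differs from $u$, a direction along the line is thus critical at it, and no orthogonal direction is. The remaining conditions in (8) hold strictly. Hence this point is a global minimizer, and all global minimizers lie on the line. This proves the claim.

On the same event, monotonicity and (15) give, for every $e$ and $0\le s\le H$,

$$\{e^\top Z(u+se)>k_e+K\}\subset\{e^\top(u'-u)>s\}\subset\{e^\top Z(u+se)\ge k_e-K\}.$$

Since $e^\top\Upsilon e=1$, we conclude that

$$\mathbb P[e^\top(u'-u)>s]=\alpha\exp\big(-e^\top\Upsilon u-s+R_e(s)\big)+O(\alpha e^{-\delta\ell/4}),\tag{18}$$

where $R_e(s)$ satisfies the error bound of (17) at $u+se$. The function $V$ equals $Q$ on the segments involved and is $O(\ell^2)$ everywhere. Therefore

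$$\frac{\mathbb E[V(u')]-V(u)}\alpha=\sum_{e\in\mathcal E}\int_0^H(e^\top\Upsilon u+s)\exp\big(-e^\top\Upsilon u-s+R_e(s)\big)\,ds+o(1).$$

With $x=e^\top\Upsilon u+s$, we have $\|u+se\|\le2\sqrt p\|u\|+|x|$, and hence

$$|R_e(s)|\le\frac{1+|x|}8+\frac{\xi\|u\|}4.$$

The parts of the integrals where $x>0$ thus contribute at most $Ce^{\xi\|u\|/4}$, and the other parts are nonpositive. If $\xi\|u\|\ge2$, choose $e$ with $e^\top\Upsilon u\le-\xi\|u\|$. Its integral over $0\le s\le1$ is at most $-C^{-1}e^{\xi\|u\|/2}$. This proves (14) for $\|u\|\le\delta'\ell$.

*Step 3: drift away from the origin.* Let $\|u\|>\delta'\ell$, and define

$$\Omega=\big\{\|Z(v)+\Upsilon v\|_\infty\le(2-\zeta)\ell\ \text{ for all }\|v\|\le M\ell\big\}.$$

Cover this ball by a bounded number of balls of radius $\zeta\ell$. Then (16) gives

$$\mathbb P[\Omega^c]\le\exp\big(-\ell+C(\zeta+\chi)\ell\big),$$

with $C$ independent of $\zeta$.

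On $\Omega$, we have $\|u'\|\le M\ell$. Otherwise, with $w=u'/\|u'\|$, relation (15) and monotonicity would give the contradiction

$$-3\sqrt p\,\ell\ \le\ w^\top Z(u')\ \le\ w^\top Z(M\ell w)\ \le\ -6\sqrt p\,\ell+2\sqrt p\,\ell.$$

Still on $\Omega$, whenever $e^\top(u'-u)>0$, relation (15) gives

$$-e^\top\Upsilon u'\ge k_e-K-(2-\zeta)\ell\ge1.$$

By convexity, $Q(u)-Q(u')\ge-(u'-u)^\top\Upsilon u'\ge\|u'-u\|$. Hence, on $\Omega$,

$$V(u)-V(u')\ge\min(1,\|u'-u\|).\tag{19}$$

We next show that

$$\mathbb P[\|u'-u\|>1]\ge\exp(-\ell+\xi\delta'\ell/4).\tag{20}$$

If $\|u\|>2M\ell$, this event contains $\Omega$, whose probability tends to one. Otherwise, choose $e$ with $-e^\top\Upsilon u\ge\xi\delta'\ell$, and let $W^-$ be the lower bound for $e^\top Z$ on the unit ball around $u$. By (15), $W^->k_e+K$ forces $\|u'-u\|>1$. This occurs whenever

$$W^->\mathbb E[W^-]+(2-\xi\delta'/2)\ell,$$

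so (16) gives (20).

Combining (19) and (20),

$$\mathbb E[V(u')]-V(u)\le(\overline Q+1)\,\mathbb P[\Omega^c]-\exp(-\ell+\xi\delta'\ell/4).$$

For $\zeta$ and then $\theta_0$ small enough, the right side is at most $-\alpha\overline Q$. This completes the proof of (14).

Iterating (14) gives $\mathbb E[V(u_t)]\le C+\overline Qe^{-\alpha t}$. This is bounded uniformly over $t\ge e^{2\ell}/2$, because $\alpha$ has order $e^{-\ell}/\sqrt\ell$. As $\overline Q\to\infty$, tightness follows.

*Step 4: the limit law.* Let $(U_s)_{s\ge0}$ be the jump process of Section 3, and put $g=\Upsilon u$. Its generator $\mathcal A$ satisfies

$$\mathcal AQ(u)=2\sum_j(\cosh g_j-g_j\sinh g_j)\le C-Q(u).$$

By Dynkin's formula, the process does not explode and $\mathbb E_u[Q(U_1)]\le e^{-1}Q(u)+C$ (see Meyn and Tweedie 1993). Consider the paths that make exactly one jump in each coordinate before time 1. They show that, uniformly over starting points in a compact set, the law of $U_1$ dominates a positive multiple of Lebesgue measure on the unit cube.

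These drift and minorization properties are the hypotheses of Harris's theorem (Hairer and Mattingly 2011). It gives a unique invariant law. It also gives convergence of $U_s$ to that law in total variation, as the integer $s$ tends to infinity, uniformly over compact sets of starting points.

Now let $\theta\to0$, so that $\chi\to0$. Along any sequence of states converging to $u$, relation (18) shows that the probability of moving in direction $e$, divided by $\alpha$, tends to $\exp(-e^\top\Upsilon u)$. It also shows that the length of this move converges in law to a standard exponential variable.

By induction, any fixed number of successive positions and holding times, the latter multiplied by $\alpha$, converge jointly to those of $(U_s)$. The limit does not explode and almost surely has no jump at a given time. Thus, for bounded continuous $\varphi$,

$$\mathbb E_u[\varphi(u_{\lfloor s/\alpha\rfloor})]\longrightarrow\mathbb E_u[\varphi(U_s)]$$

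locally uniformly in $u$.

Apply this at time $t_n-\lfloor s/\alpha\rfloor$, which exceeds $e^{2\ell}/2$ for large $n$, so that the chain is tight there. Letting first $n$ and then $s$ tend to infinity gives $u_{t_n}\xrightarrow{\mathcal L}U$. ∎

### Proof of Theorem 3.2

Take

$$\ell=\frac{\eta_n^2}{2\nu n},\qquad\theta=\frac{\eta_n}{\nu n},\qquad y^*=\frac{2\tau-1}{6\nu f(0)}\,\frac{\eta_n^2}{n^2}\,\Upsilon_n^{-1}\kappa_n.$$

Then $\ell\to\infty$, $n\theta^4\to0$ and $\|y^*\|=O(\theta^2)$. The cumulants of $e^\top S(y^*)$ are

$$\mu=-nf(0)e^\top\Upsilon_ny^*+O(n\theta^4),\qquad\sigma^2=n\nu+O(n\theta^2),\qquad\mu_3=n\nu(2\tau-1)e^\top\kappa_n+O(n\theta^2).$$

In particular $\mu=o(\eta_n)$. By (9),

$$I_{e,y^*}(\eta_n)=\ell+\frac{f(0)\eta_n}\nu\,e^\top\Upsilon_ny^*-\frac{(2\tau-1)\eta_n^3}{6\nu^2n^2}\,e^\top\kappa_n+O(n\theta^4)=\ell+o(1).$$

Proposition 6.3 now gives (6).

The map $u\mapsto-u$ preserves the jump process, so its unique invariant law is symmetric. If $\Upsilon$ is the identity, the coordinates evolve independently. A coordinate crosses the level $x$ at rate $e^{-x}$ from any point below it, and at rate $e^x$ from any point above it. Its invariant distribution function therefore satisfies $G(x)e^{-x}=(1-G(x))e^x$, which gives the stated logistic law. ∎

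### Proof of Theorem 4.1

Take $y^*=0$, where the score is centred. If $\ell/n$ is small, (9) shows that the equation $I_{e,0}(c)=\ell$ has a positive solution. By the definition of the Legendre transform, this solution is the number $c_j^\pm$ computed by the algorithm. Thus (13) holds.

In case (i), $\theta\to0$ and $n\theta=\sqrt{2n\ell/\nu}$. In case (ii), $\theta=\sqrt{2\ell_0/\nu}$ is a positive constant, which is at most $\theta_0$ for small $\ell_0$. Both conclusions follow from Proposition 6.3. ∎
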